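\documentclass[preprint,a4paper]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newenvironment{prf}{\par\noindent{\it Proof:~}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\PSP}{\mathsf{PSPACE}}
\newcommand{\UE}{\mathit{UE}}
\newcommand{\Sk}{\mathit{Sk}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}
\begin{frontmatter}
\title{Ultimate erosion is PSPACE-complete\\
for formulas with logarithmically many countermodels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Morphologic describes the central part of a propositional formula by its last
erosion, its ultimate erosion or its skeleton. We study the cost of these
operators for the Hamming distance. Testing whether a world satisfies the
ultimate erosion is $\PSP$-complete even for formulas on $N$ symbols that are
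given by a list of at most $\eta\log N$ countermodels, for any fixed $\eta>0$.
With $o(\log N)$ countermodels, time $2^{N^{o(1)}}$ suffices. Without any
complexity assumption, the ultimate erosion of a formula with $O(\log N)$
countermodels can require size $2^{\Omega(N)}$ in decomposable negation normal
form, although all its erosions have quasi-polynomial decision diagrams. We also
determine the complexity of the three operators for DNF and CNF formulas of each
width.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Many reasoning tasks call for the most typical, or the most robust, models of a
formula. Mathematical morphology, brought into propositional logic by Bloch and
Lang~\cite{BL}, finds such models by eroding the formula repeatedly. Bloch, Lang,
Pino P\'erez and Uzc\'ategui~\cite{BLPU} consider three operators of this kind:
the last erosion, the ultimate erosion and the skeleton. They build explanatory
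relations on the first one (see also~\cite{AABP}), and they recommend the second
one when every part of an observation should be represented in its explanations.

Section~3 of~\cite{BLPU} shows that a DNF formula is easily split into connected
components, and computes the ultimate erosion by alternating this splitting with
erosions. The complexity of the operator is not determined there. One may hope
for an efficient method on formulas that are simple enough. We show that the hope
fails for formulas that exclude only a few, explicitly listed, worlds. Writing
$N$ for the number of symbols, and using the Hamming distance throughout, our
results are the following.
\begin{itemize}
\item {\em Few countermodels.} For every $\eta>0$, testing whether a world
satisfies the ultimate erosion is $\PSP$-complete for one fixed sequence of
formulas with at most $\eta\log N$ countermodels (Theorem~\ref{th:main}). This
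number cannot be lowered to $o(\log N)$, unless all of $\PSP$ can be decided in
subexponential time.
\item {\em Size of the result.} With $O(\log N)$ countermodels, the ultimate
erosion may need size $2^{\Omega(N)}$ in decomposable negation normal form
(DNNF), hence also as a DNF or an ordered binary decision diagram (OBDD). Yet
each erosion has an OBDD of size $N^{O(\log N)}$ (Theorem~\ref{th:size}).
\item {\em Normal forms.} On 2-DNF formulas, as on arbitrary ones, the tests for
the skeleton, the last erosion and the ultimate erosion are complete for
$\Theta_2^p$, $\Pi_2^p$ and $\PSP$ respectively. All three are polynomial on Horn
and 3-CNF formulas, and the last one is $\PSP$-complete on 4-CNF formulas
(Theorems~\ref{th:dnf} and~\ref{th:cnf}).
\end{itemize}

The closest earlier results concern reconfiguration. Gopalan et al.~\cite{GKMP}
proved that it is $\PSP$-complete to decide whether two models of a 3-CNF formula
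are connected. Cardinal et al.~\cite{CDEHW} proved the same for the 0/1 solutions
of a constant number of linear inequalities with polynomially bounded
coefficients. The observation that hardness survives such a compression of the
constraints is theirs. Their theorem does not cover erosions, whose inequalities
have all their coefficients equal to $\pm1$. With such coefficients a constant
number of inequalities is easy to handle, and we find the order of the number
that is needed. Our construction also borrows, from Demaine et al.~\cite{DGLR},
the picture of one agent moving through reversible toggles. Finally, the size of
the last erosion is one less than the covering radius of the set of
countermodels. Computing this radius is known to be hard for listed
codes~\cite{FL} and $\Pi_2^p$-hard for linear codes~\cite{McL}.

Section~\ref{sec:depth} expresses the operators through a depth function.
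Section~\ref{sec:few} contains the main construction and its two consequences.
Section~\ref{sec:nf} deals with normal forms, and Section~\ref{sec:final} with
abduction and open questions. The more routine proofs are in the appendix.

\section{From erosions to the depth function}
\label{sec:depth}

Worlds are the elements of $\Omega=\{0,1\}^N$, and $d$ is the Hamming distance.
Two worlds are neighbors if they differ by the flip of one symbol, and paths and
components refer to this relation. A {\em countermodel} of $\varphi$ is a model
of $\neg\varphi$. We assume that $\varphi$ has one (this can be checked within
each of the upper bounds below). Vectors are compared coordinatewise, logarithms
are in base 2, and reductions are polynomial-time many-one reductions.

\begin{defi}
The {\em depth} of a world is
$\rho_\varphi(\omega)=\min\{d(\omega,\omega')\mid\omega'\models\neg\varphi\}$.
\end{defi}

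The models of the erosion $\varepsilon^k(\varphi)$ are the worlds of depth
greater than $k$. The last erosion $\varepsilon_\ell(\varphi)$ is the last
consistent erosion. The ultimate erosion $\UE(\varphi)$ collects, for all $k$,
the components of $\varepsilon^k(\varphi)$ that contain no model of
$\varepsilon^{k+1}(\varphi)$. The skeleton $\Sk(\varphi)$, as computed
in~\cite{BLPU}, is
$\bigvee_k\big(\varepsilon^k(\varphi)\wedge\neg\delta(\varepsilon^{k+1}(\varphi))\big)$,
where the dilation $\delta$ adds all neighbors. Thus each operator selects
models of $\varphi$, and a model $\omega$ of $\varphi$ satisfies:
\begin{itemize}
\item $\varepsilon_\ell(\varphi)$ iff no world is deeper than $\omega$;
\item $\UE(\varphi)$ iff no path of worlds of depth at least
$\rho_\varphi(\omega)$ leads from $\omega$ to a deeper world;
\item $\Sk(\varphi)$ iff no neighbor of $\omega$ is deeper than $\omega$.
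\end{itemize}

\begin{example}
Let $\varphi=c\vee(\neg a\wedge\neg b)$, and write worlds in the order $abc$. The
world $001$ has depth 2 and the other four models have depth 1. The world $111$
has no deeper neighbor, so it satisfies $\Sk(\varphi)$. It does not satisfy
$\UE(\varphi)$, because of the path $111,011,001$.
\end{example}

The {\em membership problem} of an operator asks, given $\varphi$ and $\omega$,
whether $\omega$ satisfies the image of $\varphi$. For $\UE$ it is in $\PSP$:
depths can be computed in polynomial space, a path can be guessed step by step,
and Savitch's theorem applies.

Our lower bounds start from the following problem. A clause is {\em admissible}
if it has at most three literals, on distinct variables, and at least one of them
is negative. A set $\chi$ of admissible clauses over $y_1,\dots,y_n$ is satisfied
by the all-false assignment $\zero$. We say that $y_1$ is {\em frozen} in $\chi$
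if it is false in all the models of $\chi$ in the component of $\zero$.

\begin{proposition}[Hearn and Demaine~\cite{HD}]
\label{pr:ncl}
Deciding whether $y_1$ is frozen in a given set of admissible clauses is
$\PSP$-complete.
\end{proposition}

The result is stated in~\cite{HD} for orientations of a graph of degree three,
subject to a constraint at each vertex. It is $\PSP$-complete to decide whether a
given edge can be reversed by a sequence of legal single reversals, starting from
a given legal orientation. To obtain the form above, take one variable per edge,
meaning that the edge has been reversed, and write each constraint in CNF.

\section{Formulas with few countermodels}
\label{sec:few}

We proceed in two steps. Clauses are first replaced by logarithmically many
inequalities with coefficients in $\{-1,0,1\}$. These are then turned into
distances to countermodels.

Both steps use the same code. Given at most $2^L$ numbered objects, with
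$L\geq1$, let $\kappa(a)\in\{0,1\}^{2L}$ consist of the $L$ binary digits of the
number of $a$, followed by their complements. Codes are nonzero, and
\begin{equation}
\label{eq:code}
\kappa(a)\leq\kappa(b)\iff a=b.
\end{equation}

\subsection{From clauses to switches}

\begin{defi}
A {\em switch system} of dimension $D$ consists of an initial stock
$s_0\in\{0,1\}^D$, vectors $v_1,\dots,v_t\in\{-1,0,1\}^D$ called switches, and a
goal coordinate. A configuration $x\in\{0,1\}^t$ has the {\em stock}
$s(x)=s_0+\sum_jx_jv_j$, and it is {\em legal} if $s(x)\geq\zero$. For a set $J$
of switches, the system {\em succeeds with $J$ jammed} if some path of legal
configurations starts at $\zero$, never flips a switch of $J$, and reaches a
stock whose goal coordinate is positive. Otherwise it {\em fails with $J$ jammed}.
\end{defi}

Jamming will allow one system to simulate many sets of clauses.

\begin{proposition}
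\label{pr:switch}
Let $\Gamma$ be a set of $m$ admissible clauses in which each of
$y_1,\dots,y_n$ occurs. One can build in polynomial time a switch system of
dimension $6\lceil\log 3m\rceil+4$ with at most $9m$ switches, and distinct
switches $z_K$ for $K\in\Gamma$, with the following property. For every
$\chi\subseteq\Gamma$, the system fails with $\{z_K\mid K\in\chi\}$ jammed iff
$y_1$ is frozen in $\chi$.
\end{proposition}

\begin{prf}
{\em Places.} For the $r$-th literal of a clause $K$, introduce two {\em ports}
$(K,r,0)$ and $(K,r,1)$, one for each truth value. Suppose that the variable $y$
has the occurrences $(K_1,r_1),\dots,(K_f,r_f)$, and let $b_i$ be the value of
the $i$-th of these literals when $y$ is false. The {\em track} of $y$ is the
sequence
\[
H,\ (K_1,r_1,b_1),\ (K_1,r_1,1-b_1),\ H_{y,1},\ (K_2,r_2,b_2),\ \dots,\
(K_f,r_f,1-b_f),\ H.
\]
Here a new {\em room} $H_{y,i}$ separates the $i$-th pair of ports from the next
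pair, and the room $H$ is common to all tracks. There are at most $3m$ rooms.
Rooms and ports are called {\em places}. Each place other than $H$ occurs once,
on one track.

Let $L=\lceil\log3m\rceil$. The coordinates form three blocks $R,P_0,P_1$ of
length $2L$, three tags, and the goal. A room $u$ is represented by the vector
$\sigma(u)$ equal to $\kappa(u)$ on $R$. A port $(K,r,b)$ is represented by the
vector $\sigma(K,r,b)$ equal to $\kappa(K)$ on $P_b$ and to 1 on the $r$-th tag.
All other entries are 0. By~\eqref{eq:code}, $\sigma(u)\leq\sigma(u')$ only if
$u=u'$. The initial stock is $\sigma(H)$.

{\em Switches.} Each step $u\to u'$ of a track between a room and a port has a
{\em private} switch with vector $\sigma(u')-\sigma(u)$, initially off. The last
private switch on the track of $y_1$ also adds 1 to the goal coordinate. That
coordinate just records the position of this switch and is never negative, so we
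omit it from the stocks below.

Each clause $K$ has $|K|$ further switches, its {\em slots}. Turning a slot on
subtracts $\kappa(K)$ from $P_0$ and adds it to $P_1$, and turning it off does
the opposite. Initially, as many slots are on as $K$ has negative literals.
(Formally, a slot that starts on is a switch with the opposite vector.) Let $z_K$
be one of the slots that start on. There are at most $6m$ private switches and
$3m$ slots.

Every flip adds a vector $a-b$, where $a,b\geq\zero$ have disjoint supports. At a
stock $\sigma(u)$ it is therefore legal iff $b\leq\sigma(u)$. Hence the private
switch of $u_1\to u_2$ can be turned on exactly when $u=u_1$, and turned off
exactly when $u=u_2$. A slot of $K$ can be turned on exactly when $u$ is a port
$(K,r,0)$, and the stock becomes $\sigma(K,r,1)$ with the same $r$. The rule for
turning it off is symmetric.

{\em Invariant.} We claim that every reachable configuration is described by one
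marker on each track, as follows.
\begin{enumerate}
\item At most one marker is in the interior of its track. The stock is
$\sigma(u)$ if such a marker is at $u$, and $\sigma(H)$ if there is none.
\item A private switch is on iff the marker of its track is beyond its step.
\item The number of slots of $K$ that are on equals the number of literals $r$ of
$K$ whose marker is on the side of $(K,r,1)$, relative to the step between
$(K,r,0)$ and $(K,r,1)$.
\end{enumerate}
Initially this holds with all markers at the start. If no marker is in the
interior, a legal flip turns on the first private switch of a track, or turns off
the last one. By~(2), the marker of that track is at the corresponding end, and
we move it by one step. If a marker is in the interior, every legal flip
corresponds to one of the two steps next to it, and we move it along that step.
In both cases (1)--(3) are preserved.

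{\em Correctness.} Jam $z_K$ for all $K\in\chi$. Whenever no marker is in the
interior, let $y$ be true iff its marker is at the far end of its track. By~(3),
the number of slots of $K$ that are on is then the number of true literals of
$K$. A jammed slot stays on, so the assignment satisfies $\chi$. By~(1), two
successive assignments obtained in this way differ in at most one variable. The
goal coordinate first becomes positive when the marker of $y_1$ arrives at the
far end. So if the system succeeds, $y_1$ is not frozen.

Conversely, consider two models of $\chi$ that differ only in $y$. We move the
marker of $y$ to the other end of its track. By~(2), the private switches allow
this. When a literal of $K$ becomes true, some slot of $K$ is off by~(3), and a
slot that is off is not jammed. When a literal of $K$ becomes false, at least one
slot is on. If $K\in\chi$, at least two are on, since $K$ has another true
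literal. So a slot that is not jammed can be turned off. Every path of models of
$\chi$ can thus be followed, and the system succeeds if $y_1$ is not frozen.
\end{prf}

\subsection{From switches to countermodels}

Three difficulties remain. A flip changes the distance to every countermodel, so
zero coefficients are not available. An erosion compares all these distances with
the same threshold. Lastly, the depth has to stay constant during the whole
simulation, and to increase only after a success.

\begin{proposition}
\label{pr:ball}
Consider a switch system of dimension $D$ with $t\geq2$ switches, and an even
integer $N\geq8t+24$. In time polynomial in $D$ and $N$, one can list the
countermodels $c_1,\dots,c_M$ of a formula $\varphi$ on $N$ symbols, where
$M=D+2\lceil\log t\rceil+6$, with the following properties.

The symbols are $p_1,q_1,\dots,p_t,q_t$, three exits $e_1,e_2,e_3$, and further
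symbols called inert. Call a world $\omega$ {\em regular} if all the $q_j$ and
all the exits are false in it, and $d(\omega,c_i)=d(\zero,c_i)$ for all $i$. Let
$J(\omega)=\{j\mid\omega\models p_j\}$. Then:
\begin{enumerate}
\item for every set $J$ of switches, a regular world $\omega$ with $J(\omega)=J$
can be found in polynomial time;
\item a regular world $\omega$ is a model of $\varphi$, and it satisfies
$\UE(\varphi)$ iff the system fails with $J(\omega)$ jammed.
\end{enumerate}
\end{proposition}

\begin{prf}
We attach a sign vector $w(z)\in\{-1,1\}^M$ to each symbol $z$, and we make $z$
true in $c_i$ iff $w(z)_i=-1$. Vectors are written in four parts: $D$ main
coordinates, a block of length $2\lceil\log t\rceil$ for the codes $\kappa(j)$ of
the switches, three guards $g_1,g_2,g_3$, and three guards $g'_1,g'_2,g'_3$. The
sets $G_i=\{g_i,g'_i\}$ are the {\em guard pairs}.

{\em Active symbols.} Let $a_j$ be $v_j$ with its zeros replaced by $+1$. Then
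$2v_j-a_j$ is also a sign vector. Put
\begin{align*}
w(p_j)&=(a_j;\ 2\kappa(j)-\one;\ -\one;\ \one),\\
w(q_j)&=(2v_j-a_j;\ \one-2\kappa(j);\ \one;\ -\one).
\end{align*}
The vector $w(e_1)$ is $-1$ exactly on the goal coordinate and on $g_1$. For
$i=2,3$, the vector $w(e_i)$ is $-1$ exactly on $G_i$. For $s\in\mathbb Z^D$ let
\[
A(s)=(2s;\ \one;\ \one;\ \zero),\qquad
B(s,j)=(2s+a_j;\ 2\kappa(j);\ \zero;\ \one).
\]
Then $A(s)+w(p_j)=B(s,j)$ and $B(s,j)+w(q_j)=A(s+v_j)$. Moreover,
\begin{equation}
\label{eq:mid}
B(s,j)\geq\zero\iff s\geq\zero\ \mbox{ and }\ s+v_j\geq\zero.
\end{equation}
Indeed, where $v_j$ is zero, the entry of $2s+a_j$ is $2s_i+1$. Elsewhere it is
the sum of the two consecutive integers $s_i$ and $(s+v_j)_i$.

{\em Inert symbols.} A sign vector is {\em inert} if it is $-1$ on one guard pair
and $+1$ on another. Every sign vector $u$ is the sum of three inert vectors,
given by the rows of the table
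\[
\begin{array}{cccc}
G_1&G_2&G_3&\mbox{elsewhere}\\ \hline
-1&+1&u&u\\
u&-1&+1&+1\\
+1&u&-1&-1
\end{array}
\]
For each of the $2t+3$ active symbols $z$, add three {\em companions}, with inert
vectors whose sum is $-w(z)$. The entries of $-2A(s_0)$ lie in $\{0,-2,-4\}$, so
it is a sum of four sign vectors, hence of twelve inert vectors. Add twelve
symbols with these vectors. There are now $8t+24$ symbols. Complete to $N$ by
pairs of symbols with opposite inert vectors.

We have $\sum_zw(z)=-2A(s_0)$, so $N/2+A(s_0)_i$ symbols are true in $c_i$.
Making $z$ true changes the distance to $c_i$ by $w(z)_i$. Define the {\em slack}
of a world by $\lambda(\omega)=A(s_0)+\sum_{\omega\models z}w(z)$. It follows that
\begin{equation}
\label{eq:slack}
d(\omega,c_i)=N/2+\lambda(\omega)_i,\qquad
\rho_\varphi(\omega)=N/2+\min_i\lambda(\omega)_i.
\end{equation}
For~(1), make $p_j$ and its companions true for $j\in J$, and everything else
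false.

{\em The component of a regular world.} Let $\omega$ be regular, and
$J=J(\omega)$. Its slack is $A(s_0)$, so its depth is $N/2>0$.
By~\eqref{eq:slack}, $\omega$ satisfies $\UE(\varphi)$ iff no path of worlds with
nonnegative slack leads from $\omega$ to a world with slack at least $\one$.

Let $x$ be a legal configuration that is zero on $J$. Its {\em rest world} is
obtained from $\omega$ by making $p_j$ and $q_j$ true whenever $x_j=1$, and has
slack $A(s(x))$. Suppose that $j\notin J$, that $x_j=0$, and that flipping $j$ in
$x$ is legal. Making $p_j$ true in the rest world then gives a {\em middle
world}, with slack $B(s(x),j)\geq\zero$. It is a neighbor of the rest worlds of
both configurations.

We list the flips that keep the slack nonnegative in these worlds. Each guard
pair contains a zero, so neither $e_2$, nor $e_3$, nor an inert symbol (in either
direction) can be flipped.
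\begin{itemize}
\item In a rest world the guards $g'_i$ are zero. The only candidates are making
some $p_j$ true, making some $q_j$ false, and making $e_1$ true. In the first two
cases $j\notin J$. By~\eqref{eq:mid} the flip is then possible iff flipping $j$
in $x$ is legal, and it leads to a middle world. The flip of $e_1$ is possible
iff the goal coordinate of $s(x)$ is positive.
\item In a middle world for $j$ the guards $g_i$ are zero. The only candidates
are making some $q_l$ true and making some $p_l$ false. Both turn the code block
into $2\kappa(j)-2\kappa(l)+\one$. By~\eqref{eq:code} this is nonnegative only
for $l=j$, and these two flips lead to the two adjacent rest worlds.
\end{itemize}
Suppose that the system fails with $J$ jammed. Then $e_1$ can never be flipped,
and only rest and middle worlds are reached. Each has a zero in its slack, so
$\omega\models\UE(\varphi)$.

Suppose that it succeeds. Then we reach a rest world with a positive goal
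coordinate. From there, make $e_1$, $e_2$ and $e_3$ true in this order. All
coordinates other than the guards are positive after the first flip, and they
increase afterwards. The guards take the values
\[
(1,1,1;0,0,0),\quad(0,2,2;1,1,1),\quad(1,1,3;2,0,2),\quad(2,2,2;3,1,1).
\]
The slack stays nonnegative and ends at least $\one$, so
$\omega\not\models\UE(\varphi)$.
\end{prf}

\subsection{Complexity of the ultimate erosion}

\begin{theo}
\label{th:main}
For every $\eta>0$ there are formulas $\varphi_n$ $(n\geq2)$, where $\varphi_n$
has $N_n$ symbols and at most $\eta\log N_n$ countermodels, such that:
\begin{enumerate}
\item the countermodels of $\varphi_n$ can be listed in time polynomial in $n$;
\item deciding whether $\omega\models\UE(\varphi_n)$, given $\omega$ and $n$ in
unary, is $\PSP$-complete.
\end{enumerate}
In particular, the $\UE(\varphi_n)$ have no Boolean circuits of polynomial size
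unless $\PSP\subseteq\mathsf{P/poly}$.
\end{theo}

\begin{prf}
Apply Proposition~\ref{pr:switch} to the set $\Gamma$ of all the $O(n^3)$
admissible clauses over $y_1,\dots,y_n$. Apply Proposition~\ref{pr:ball} to the
resulting system, with $N_n=2n^a$. The number of countermodels is at most
$C\log n$, for a constant $C$ that does not depend on $a$. So a large enough
integer $a$ ensures both $N_n\geq8t+24$ and $C\log n\leq\eta\log N_n$.

Given $\chi\subseteq\Gamma$, compute a regular world $\omega$ with
$J(\omega)=\{z_K\mid K\in\chi\}$. It satisfies $\UE(\varphi_n)$ iff $y_1$ is
frozen in $\chi$, and Proposition~\ref{pr:ncl} gives the hardness. Membership in
$\PSP$ was noted in Section~\ref{sec:depth}.
\end{prf}

A list of $M$ countermodels converts in polynomial time into a CNF, a decision
tree, a DNF or an OBDD, so the lower bound holds for all these representations.
The next result shows that it is close to the limit. Grouping symbols by type is
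a standard device for the closest string problem~\cite{GNR}.

\begin{proposition}
\label{pr:upper}
Let $\varphi$ be given by a list of $M$ countermodels on $N\geq2$ symbols.
\begin{enumerate}
\item Membership in $\Sk(\varphi)$ can be decided in polynomial time.
\item Every erosion of $\varphi$ has an OBDD of size $N^{O(M)}$, and membership
in $\varepsilon_\ell(\varphi)$ can be decided in time $N^{O(M)}$.
\item $\UE(\varphi)$ has an OBDD of size $N^{O(2^M)}$, and membership in it can
be decided in time $N^{O(2^M)}$.
\end{enumerate}
\end{proposition}

\begin{prf}
Depths are computable in polynomial time, which gives~(1). For~(2), read the
symbols in order and remember the $M$ partial distances. The diagram has at most
$(N+1)^M$ nodes per level. Its last level determines the depth of each world, and
also the largest depth.

For~(3), let the type of a symbol be the list of its values in the countermodels.
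Let the profile of a world give the number of true symbols of each type. There
are at most $(N+1)^{2^M}$ profiles, and the profile determines the depth. Call
two profiles adjacent if they differ by one in one entry. Neighbors have adjacent
profiles, and every profile adjacent to that of $\omega$ is the profile of a
neighbor of $\omega$. So membership in $\UE(\varphi)$ depends only on the
profile, and it is decided by a search in the graph of profiles. An OBDD need
only remember the partial profile.
\end{prf}

For $M=o(\log N)$ the time in~(3) is $2^{N^{o(1)}}$. Hence $\eta\log N$ cannot be
replaced by $o(\log N)$ in Theorem~\ref{th:main}, unless every problem in $\PSP$
can be decided in time $2^{n^{o(1)}}$ on inputs of length $n$.

\subsection{Size of the ultimate erosion}

A DNNF is a circuit over literals, with gates $\wedge$ and $\vee$, in which the
inputs of each conjunction involve disjoint sets of symbols. In a DNNF, symbols
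can be given fixed values or be existentially quantified without increasing the
size~\cite{Dar}. We use the following theorem of Bova et al.~\cite{BCMS}. There
are $c_0>0$ and an infinite family of graphs $(V,E)$ of bounded degree for which
every DNNF of $\bigwedge_{uv\in E}(x_u\vee x_v)$ has size at least $2^{c_0|V|}$.

\begin{theo}
\label{th:size}
There are constants $C,c>0$ and, for infinitely many $N$, a formula $\varphi$ on
$N$ symbols with at most $C\log N$ countermodels, such that every DNNF of
$\UE(\varphi)$ has size at least $2^{cN}$. Every erosion of $\varphi$, including
the last one, has an OBDD of size $N^{O(\log N)}$.
\end{theo}

\begin{prf}
Take a graph of the family. Write $\bigvee_{uv\in E}(\xi_u\wedge\xi_v)$ as a
circuit with binary gates. Introduce a variable for each input and each gate, the
output being $y_1$. Let $\Gamma$ consist of
\begin{itemize}
\item the gate clauses $\neg g\vee a$ and $\neg g\vee b$, for each gate
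$g=a\wedge b$;
\item the gate clause $\neg g\vee a\vee b$, for each gate $g=a\vee b$;
\item the clause $K_u=\neg\xi_u$, for each $u\in V$.
\end{itemize}
For $U\subseteq V$, let $\chi_U$ consist of the gate clauses and the $K_u$ with
$u\in U$. If $U$ meets every edge, all gates are false in every model of
$\chi_U$. If $U$ misses the edge $uv$, we can make true $\xi_u$, $\xi_v$, their
conjunction and the gates above it, one at a time. So $y_1$ is frozen in $\chi_U$
iff $U$ meets every edge.

Apply Propositions~\ref{pr:switch} and~\ref{pr:ball}, with $N=8t+24$. Then
$N=\Theta(|V|)$ and $M=O(\log N)$. Suppose that $\UE(\varphi)$ has a DNNF of size
$S$. At the cost of a factor polynomial in $N$, we may assume that its
conjunctions are binary, that the inputs of each disjunction involve the same
symbols, and that the output involves all symbols.

Replace each node $g$ by nodes $g_a$, for $a\in\{-N,\dots,N\}^M$. The node $g_a$
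accepts those assignments to the symbols of $g$ that satisfy $g$ and in which the
vectors $w(z)$ of the true symbols add up to $a$. For a literal, $g_a$ is that
literal or $\bot$. For the gates, put
\[
(g\vee h)_a=g_a\vee h_a,\qquad (g\wedge h)_a=\bigvee_{b+b'=a}(g_b\wedge h_{b'}).
\]
Taking $a=\zero$ at the output gives a DNNF of size $S\,N^{O(M)}$.
By~\eqref{eq:slack}, it accepts the models of $\UE(\varphi)$ that have the same
distances to the countermodels as the world $\zero$.

Now set the $q_j$ and the exits to false. Set $p_j$ to true if $j=z_K$ for a gate
clause $K$, leave it free and rename it $x_u$ if $j=z_{K_u}$, and set it to false
otherwise. Quantify the inert symbols existentially. By both parts of
Proposition~\ref{pr:ball}, together with Proposition~\ref{pr:switch}, the result
is true iff $y_1$ is frozen in $\chi_U$, where $U=\{u\mid x_u\mbox{ is true}\}$.
It is therefore a DNNF of $\bigwedge_{uv\in E}(x_u\vee x_v)$, and
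$S\geq2^{c_0|V|}N^{-O(\log N)}=2^{\Omega(N)}$. The statement on erosions is
Proposition~\ref{pr:upper}(2).
\end{prf}

Since $N\geq2^{M/C}$ here, the doubly exponential dependence on $M$ of the size
bound in Proposition~\ref{pr:upper}(3) cannot be avoided.

\section{About normal forms}
\label{sec:nf}

A $k$-DNF (respectively $k$-CNF) has at most $k$ literals per term (respectively
clause). The class $\Theta_2^p$ consists of the problems solvable in polynomial
time with non-adaptive queries to an $\mathsf{NP}$ oracle.

\subsection{Disjunctive normal form}

Terms with two literals already produce every depth function, up to a shift. The
construction adapts the classical reduction from satisfiability to
cliques~\cite{Karp}.

\begin{proposition}
\label{pr:2dnf}
Let $\varphi$ be given by a Boolean circuit over a set $X$ of $N$ symbols. One
can build in polynomial time a 2-DNF $\varphi'$ over $X\cup Z$ such that, for
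every model $\omega$ of $\varphi$ and every
$F\in\{\varepsilon_\ell,\UE,\Sk\}$, we have $\omega\models F(\varphi)$ iff
$(\omega,\zero)\models F(\varphi')$.
\end{proposition}

\begin{prf}
By naming the gates, write $\neg\varphi\equiv\exists T\,\theta(X,T)$, where
$\theta$ is a CNF with $m$ clauses and $o$ occurrences of literals. Each
occurrence receives a block of $W=N+1$ new symbols, and $Z$ is the union of the
blocks. Let $\psi$ be the conjunction of the following clauses:
\begin{itemize}
\item $z\vee z'$, when $z$ and $z'$ lie in distinct blocks that come from the
same clause or from complementary literals;
\item $z\vee l$, when $z$ lies in a block of a literal $l$ over $X$.
\end{itemize}
Put $\varphi'=\neg\psi$. In a model $(x,\zeta)$ of $\psi$, call a block open if
it contains a false symbol. Each clause of $\theta$ has at most one open block.
The literals of the open blocks are consistent, and those over $X$ are true in
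$x$. Hence $\zeta$ has at least $W(o-m)$ true symbols, and at least $W$ more
unless $x\models\neg\varphi$. Conversely, if $x\models\neg\varphi$, extend $x$ to
a model of $\theta$, choose a true literal in each clause, and make exactly the
chosen blocks false. This gives a model of $\psi$ with $W(o-m)$ true symbols in
$Z$. Since $W>N$,
\[
\rho_{\varphi'}(x,\zero)=W(o-m)+\rho_\varphi(x)\quad\mbox{for all }x.
\]
The symbols of $Z$ occur only positively in $\psi$, so
$\rho_{\varphi'}(x,\zeta)\leq\rho_{\varphi'}(x,\zero)$. Thus setting $Z$ to
$\zero$ maps paths to paths (possibly with repetitions) and lowers no depth. The
three equivalences follow from the descriptions in Section~\ref{sec:depth}.
\end{prf}

\begin{theo}
\label{th:dnf}
The membership problems for $\Sk$, $\varepsilon_\ell$ and $\UE$ are complete for
$\Theta_2^p$, $\Pi_2^p$ and $\PSP$ respectively, both for arbitrary formulas and
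for 2-DNF formulas.
\end{theo}

For $\UE$ this follows from the proof of Theorem~\ref{th:main} and from
Proposition~\ref{pr:2dnf}. The other two cases are proved in the appendix.

Two statements of~\cite{BLPU} should be corrected at this point. First,
membership in the last erosion is placed there in the class $\mathsf{BH}_2$. By
Theorem~\ref{th:dnf}, this would collapse the polynomial hierarchy. Second,
Proposition~4 there states that membership in a dilation (erosion) of size one is
$\mathsf{NP}$-complete ($\mathsf{coNP}$-complete). These two tests only need
$N+1$ evaluations of $\varphi$, so they are polynomial.

\subsection{Conjunctive normal form}

Once tautological clauses and repeated literals are removed, the depth in a CNF
is easy to read:
\begin{equation}
\label{eq:cnf}
\rho_\varphi(\omega)=\min_{K\in\varphi}|\{l\in K\mid\omega\models l\}|.
\end{equation}
The boundary of tractability lies one step further than for satisfiability,
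because a 3-CNF with a consistent erosion is Horn up to changes of sign.

\begin{theo}
\label{th:cnf}
For Horn formulas and for 3-CNF formulas, the three membership problems are in
$\mathsf P$. For CNF formulas, and already for 4-CNF formulas, membership is in
$\mathsf P$ for $\Sk$, $\mathsf{coNP}$-complete for $\varepsilon_\ell$, and
$\PSP$-complete for $\UE$.
\end{theo}

The proof is in the appendix. A 1-DNF is a single clause, hence Horn up to
changes of sign. Table~\ref{tab} gathers the results.

\begin{table}[htbp]
\centering
\begin{tabular}{|l||c|c|c|}\hline
Input & $\Sk$ & $\varepsilon_\ell$ & $\UE$\\ \hline\hline
Horn, 3-CNF, 1-DNF & $\mathsf P$ & $\mathsf P$ & $\mathsf P$\\
$k$-CNF ($k\geq4$), CNF & $\mathsf P$ & $\mathsf{coNP}$-c & $\PSP$-c\\
$k$-DNF ($k\geq2$), any formula & $\Theta_2^p$-c & $\Pi_2^p$-c & $\PSP$-c\\ \hline
$o(\log N)$ listed countermodels & $\mathsf P$ & $N^{o(\log N)}$ & $2^{N^{o(1)}}$\\
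$\leq\eta\log N$ listed countermodels & $\mathsf P$ & $N^{O(\log N)}$ & $\PSP$-c\\ \hline
\end{tabular}
\caption{The membership problems. The suffix -c means complete, and functions of
$N$ are upper bounds on time.}
\label{tab}
\end{table}

\section{Final remarks and perspectives}
\label{sec:final}

The algorithm of~\cite{BLPU} for the ultimate erosion cannot be replaced by a
polynomial one, even on formulas with $O(\log N)$ countermodels. If the result
has to be a DNNF, this holds unconditionally. If it may be any circuit, it holds
unless $\mathsf P=\PSP$.

These results also apply to abduction. The relation $\rhd_2^{\ell ne}$
of~\cite{BLPU} accepts $\gamma$ as an explanation of $\alpha$ when
$\Sigma\wedge\gamma$ entails $\varepsilon_\ell(\Sigma\wedge\alpha)$. This is a
universal quantification over membership tests, and it is a single test when
$\Sigma=\top$ and $\gamma$ has one model. Checking an explanation is therefore
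$\Pi_2^p$-complete. It becomes $\PSP$-complete if the ultimate erosion is used
instead.

Two questions are left open. One is whether membership in the last erosion is
polynomial for $O(\log N)$ listed countermodels. The other is to classify the
ultimate erosion for conjunctions of constraints from an arbitrary finite set of
Boolean relations, as was done for connectivity in~\cite{GKMP}.

\appendix
\section{Proofs}

\noindent{\bf Proof of Theorem~\ref{th:dnf}.} By Proposition~\ref{pr:2dnf}, it is
enough to prove hardness for circuits, with $\omega\models\varphi$.

\medskip\noindent(i) {\em Last erosion.} A model $\omega$ fails to satisfy
$\varepsilon_\ell(\varphi)$ iff there are a world $\omega'$ and a countermodel
$c$ such that $d(\omega',c')>d(\omega,c)$ for all countermodels $c'$. So
membership is in $\Pi_2^p$.

Consider a sentence $\forall x_1\dots x_n\exists y_1\dots y_m\,\theta$, with
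$m\geq1$, and put
$\theta'=(x_0\wedge\theta)\vee(\neg x_0\wedge y_1\wedge\dots\wedge y_m)$. The
symbols are the $y_j$ and, for each of $x_0,\dots,x_n$, a block of $2m+2$
symbols. A world is a countermodel of $\varphi$ if some block has exactly $m+1$
true symbols. If there is no such block, it is a countermodel iff $\theta'$ holds
when each $x_i$ receives the majority value of its block.

Starting from constant blocks, $m$ flips can neither balance a block nor change
its majority. Hence the world $\zero$ has depth exactly $m$. If the sentence is
true, every model becomes a countermodel by a change of the $y_j$, so no depth
exceeds $m$. If it is false, take constant blocks that encode $x_0=1$ and values
of $x_1,\dots,x_n$ for which $\theta$ is unsatisfiable. Such a world has depth
greater than $m$. So $\zero\models\varepsilon_\ell(\varphi)$ iff the sentence is
true.

\medskip\noindent(ii) {\em Skeleton.} The depths of $\omega$ and of its neighbors
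are found by non-adaptive $\mathsf{NP}$ queries, so membership is in
$\Theta_2^p$. Given two graphs whose minimum vertex covers have sizes $\tau_1$
and $\tau_2$, it is $\Theta_2^p$-complete to decide whether
$\tau_2\leq\tau_1$~\cite{SV}. By adding a disjoint edge to each graph, and
isolated vertices, we may assume that $\tau_1,\tau_2\geq1$ and that the vertex
sets are equal.

Take one symbol per vertex and one more symbol $p$. A world is a countermodel if
$p$ is false and the true vertices cover the first graph, or if $p$ is true and
they cover the second one. The world $\zero$ has depth $\min(\tau_1,\tau_2+1)$.
Making a vertex true does not increase the depth, and making $p$ true gives the
depth $\min(\tau_1+1,\tau_2)$. So $\zero\models\Sk(\varphi)$ iff
$\tau_2\leq\tau_1$.\hfill$\blacksquare$

\bigskip\noindent{\bf Proof of Theorem~\ref{th:cnf}.} Let $E_k$ be the set of
worlds of depth at least $k$, for $k\geq1$. By~\eqref{eq:cnf}, it is defined by
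all the subclauses obtained by deleting at most $k-1$ literals from a clause of
$\varphi$.

\medskip\noindent(i) {\em Horn formulas.} These subclauses are Horn, so $E_k$ is
closed under the coordinatewise meet. The least element of $E_k$ above a given
world, if there is one, is found as follows. While some clause has fewer than $k$
true literals, make its positive literal true. If it has no false positive
literal, report that no such element exists. Each step is forced, since going up
cannot make a negative literal true. Let $k=\rho_\varphi(\omega)\geq1$. Starting
from $\zero$, the procedure tests whether $E_{k+1}$ is empty, and this decides
membership in $\varepsilon_\ell(\varphi)$.

For $\UE$ we use the descent argument of~\cite{GKMP}. From $\omega$, make symbols
false one at a time inside $E_k$, as long as possible, and let $\mu$ be the
result. The meet with $\mu$ of a path in $E_k$ starting at $\mu$ is a path in
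$E_k$ below $\mu$, so it is constant. Hence $\mu$ is the least element of its
component, and two worlds of $E_k$ are connected iff their descents end at the
same world.

Suppose that this component contains some $\tau'\in E_{k+1}$. Then the least
element $\tau$ of $E_{k+1}$ above $\mu$ exists, and $\tau\leq\tau'$. The meet
with $\tau$ of a path from $\mu$ to $\tau'$ joins $\mu$ to $\tau$ in $E_k$. So
$\omega\not\models\UE(\varphi)$ iff $\tau$ exists and its descent in $E_k$ ends
at $\mu$. This is a polynomial test.

\medskip\noindent(ii) {\em 3-CNF formulas.} Here $E_2$ is defined by a 2-CNF, so
in polynomial time we can find one of its elements or see that it is empty. If it
is empty, all models have depth 1, and all of them satisfy
$\varepsilon_\ell(\varphi)$ and $\UE(\varphi)$. Otherwise, change signs so that
$\zero\in E_2$, which preserves distances. Every clause now has at least two
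negative literals, so $\varphi$ is Horn and (i) applies.

\medskip\noindent(iii) {\em Larger clauses.} By~\eqref{eq:cnf}, for every CNF,
membership is in $\mathsf P$ for $\Sk$ and in $\mathsf{coNP}$ for
$\varepsilon_\ell$. Given a 3-CNF $\chi$, let
$\chi^r=\bigwedge_{K\in\chi}(K\vee r)$, where $r$ is a new symbol. A world that
falsifies a clause of $\chi$ and makes $r$ true has depth 1 in $\chi^r$. A deeper
world exists iff $\chi$ is satisfiable. This proves $\mathsf{coNP}$-hardness.

Finally, for a set $\chi$ of admissible clauses, let
\[
\varphi=\chi^r\wedge(\neg r\vee r'\vee y_1)\wedge(r\vee\neg r'\vee y_1),
\]
where $r'$ is also new. Start from $\zero$. While $y_1$ is false, neither $r$ nor
$r'$ can be flipped, the $y_i$ must satisfy $\chi$, and the depth is 1. Once
$y_1$ has become true, $r$ and then $r'$ can be made true, after which every
clause has at least two true literals. So $\zero\models\UE(\varphi)$ iff $y_1$ is
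frozen in $\chi$, and Proposition~\ref{pr:ncl} applies.\hfill$\blacksquare$

\end{document}
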